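\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\Store}{\texttt{Store}}
\newcommand{\Collect}{\texttt{Collect}}
\newcommand{\Enter}{\texttt{Enter}}
\newcommand{\List}{\texttt{List}}
\newcommand{\fed}{\mathsf{fed}}
\newcommand{\plain}{\mathsf{plain}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Cost of Storing in Adaptive Collect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic wait-free solutions of Store\&Collect for $n$ asynchronous processes that have names in $\{1,\ldots,N\}$ and share multi-writer read-write registers.
Collecting is required to take $\cO(k+1)$ steps, where $k$ is the unknown number of processes that have begun storing.
Chlebus and Kowalski used renaming to make the first store of a process polylogarithmic in~$N$.
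We determine, nearly exactly, how far this can be improved.
We give an algorithm, based on non-explicit expanders, in which a first store takes $\cO(\min\{k,\sqrt{\log N}\})$ steps, each later store takes one step, and there are $\cO(N)$ registers.
We prove that every deterministic algorithm with such a cost of collecting needs $\Omega(\sqrt{\log n/\log\log n})$ steps for some first store, whatever the number and size of its registers.
For $N$ polynomial in~$n$, the two bounds differ by a factor of $\cO(\sqrt{\log\log n})$.
For such $N$, if collecting may take $B(k+1)$ steps, where $2^{\sqrt{\lg n\lg\lg n}}\le B\le n$, then the optimal cost of a first store is $\Theta(\log n/\log B)$.
The adversary in the lower bound is obtained from Brouwer's fixed-point theorem.
We also show that sublogarithmic storing requires $\Omega(N/\log n)$ registers.
\end{abstract}

\section{Introduction}

The setting of this paper is a shared-memory system of $n$ asynchronous processes, any number of which may crash.
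The memory consists of atomic multi-writer registers, and the processes have distinct original names in $[N]=\{1,\ldots,N\}$.
All algorithms are deterministic and wait-free.

Store\&Collect lets a process publish a value by invoking \Store, and learn the current values of the others by invoking \Collect.
An array of $N$ registers solves the problem with one step for storing and $N$ steps for collecting.
An \emph{adaptive} solution makes the cost of collecting depend on the \emph{contention}~$k$, the number of processes that have invoked \Store.
We say that an algorithm has \emph{overhead}~$B$ if \Collect\ takes at most $B(k+1)$ steps.
To keep the overhead constant, a process that stores for the first time has to make itself easy to find.
We ask how many steps this takes.

Chlebus and Kowalski~\cite{CK} let such a process acquire a new name of magnitude $\cO(k)$ and use it as an address.
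For known $N$ and unknown $k$, they obtain constant overhead with a first \Store\ of $\cO(\log^2k\,(\log N+\log k\log^*N))$ steps.
When $N$ is polynomial in~$n$, this is $\cO(\log^3 n\log^*n)$ steps, with $\cO(n\log n)$ registers.
They also prove a lower bound of $1+\min\{k-2,\lfloor\log_{2r}\frac{N}{r+k-1}\rfloor\}$ steps for algorithms with $r$ registers that assign a dedicated register to each storing process.
That bound is $\cO(1)$ when $r\ge n$ and $N$ is polynomial in~$n$.

Faster renaming can close only a part of this gap.
Adaptive renaming into $\cO(k)$ names needs $\Omega(k\log k)$ steps in total~\cite{AACGG}, and so $\Omega(\log n)$ steps of some process in the worst case.
We show that storing is cheaper than such renaming: its cost is roughly the square root of a logarithm.

\paragraph{Contributions of this paper.}

We give an algorithm of constant overhead in which a first \Store\ takes $\cO(\min\{k,\sqrt{\log N}\})$ steps and every later one is a single write (Theorem~\ref{thm:upper}).
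The algorithm knows $N$ but not~$k$.
It uses $\cO(N)$ registers, each holding a bit, a name, or a stored value.
As in~\cite{CK}, its code contains expanders obtained by the probabilistic method.

Our main result is a nearly matching lower bound (Theorem~\ref{thm:lower}).
If the overhead is $B\ge2$ and a first \Store\ takes at most $t$ steps, then
\[
t\log B+t^2\log (t+1)=\Omega(\log n)\ .
\]
Nothing is assumed about the number of registers, their size, or the way the algorithm represents stored values.
For constant overhead we obtain $t=\Omega(\sqrt{\log n/\log\log n})$.

For $N$ polynomial in $n$, these results describe the trade-off between storing and collecting (Corollary~\ref{cor:tradeoff}).
A tree of flags is asymptotically optimal as long as $B\ge 2^{\sqrt{\lg n\lg\lg n}}$.
Soon after this point the trade-off collapses: reducing the overhead from $2^{\sqrt{\lg n}}$ to a constant costs only a constant factor more than that tree spends on storing.
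A factor of $\cO(\sqrt{\log\log n})$ remains between our bounds for small~$B$.

Finally, the space used by the algorithm is nearly necessary.
With fewer than $(N-1)/\lg n$ registers, a first \Store\ needs more than $\lg n-\lg\lg n$ steps, however slow \Collect\ is (Corollary~\ref{cor:space}).
So the $\cO(n\log n)$ registers of~\cite{CK} do not permit sublogarithmic storing when $N\ge n^2$.
For $N=\cO(n)$, our algorithm uses $\cO(n)$ registers, as theirs does.

\paragraph{Related work.}

Attiya, Fouren, and Gafni~\cite{AFG} achieved $\cO(k)$ steps for both operations with a binary tree of splitters of exponential size.
Splitters come from Lamport~\cite{Lamport} and Moir and Anderson~\cite{MA}.
Attiya et al.~\cite{AKPWW} reduced the memory to linear by using randomization.
Afek and De Levie~\cite{AD} gave deterministic $\cO(k)$-step algorithms with $\cO(n)$ registers for $N=\cO(n)$, and with $\cO(n^2)$ registers for unrestricted names.
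Afek, Stupp, and Touitou~\cite{AST} studied long-lived collect and active sets.
The rosters defined below are an insert-only variant of active sets.

Our algorithm borrows three ideas.
Competing for the neighbors of a name in a lossless expander~\cite{CRVW}, so as to halve the number of contenders repeatedly, is due to Chlebus and Kowalski~\cite{CK}.
Recursion on a prefix and a suffix of a key follows van Emde Boas~\cite{vEB}.
Low contention is handled by a truncated tree from~\cite{AFG}.
The new element is to stop the competition early and let the winners pay for an expensive search for the losers.

Attiya, Fich, and Kaplan~\cite{AFK} bounded from below the number of multi-writer registers in adaptive collect, and the length of solo executions when write contention is restricted.
Solo executions cannot give our bound, since a solo \Store\ may take constant time.
Alistarh and Ellen~\cite{AE} recently exhibited the same obstacle for leader election.
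Kim and Anderson~\cite{KA} proved a lower bound for adaptive mutual exclusion, which Alistarh et al.~\cite{AACGG} carried over to renaming.
That construction needs a number of processes doubly exponential in the number of steps it forces.

Our lower bound ends with a covering argument in the tradition of Burns and Lynch~\cite{BL} and Jayanti, Tan, and Toueg~\cite{JTT}.
Releasing a suspended write just before a read resembles the use of clones by Fich, Herlihy, and Shavit~\cite{FHS}.
Our bound for few registers uses the standard observation that knowledge at most doubles in a synchronous round of reads and writes; compare Jayanti~\cite{Jayanti}.

\section{Technical Preliminaries}

A \emph{step} is a read or a write of one register, and local computation is free.
The behavior of a process is determined by its name, the operations it invokes, and the values it reads.
An algorithm has to be correct for every choice of $n$ names from $[N]$.
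Executions are finite and start in the initial configuration.
The contention of an execution is the number of processes that invoke \Store\ in it.
A bound on an operation in terms of $k$ applies to all executions of contention~$k$.
A process may collect without having stored.
We write $\lg$ for the binary logarithm.

The specification of Store\&Collect is that of~\cite{CK}: the operations behave as if each \Store\ by $p$ wrote to a register of~$p$, and each \Collect\ read every such register once.
The lower bounds use just two consequences of this.
A view includes every process that completed a \Store\ before the \Collect\ began, and it includes no process that has not invoked \Store.

\paragraph{Splitters.}

A \emph{splitter}~\cite{Lamport,MA} is implemented with two registers.
A process may access it once, which takes at most four steps and returns \texttt{stop}, \texttt{left}, or \texttt{right}.
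At most one process obtains \texttt{stop}.
If $j\ge1$ processes access the splitter, then at most $j-1$ obtain \texttt{left} and at most $j-1$ obtain \texttt{right}.
In particular, a process that is the only one to access it stops.

\paragraph{Rosters and tries.}

A \emph{roster of width $L$} has operations $\Enter(x)$, for a \emph{key} $x\in\{0,1\}^L$, and \List.
A process enters at most once, and different processes must use different keys.
\List\ returns a set of original names.
It contains each process whose \Enter\ ended before the \List\ began, and only processes that have invoked \Enter.
The contention of a roster is the number of invocations of its \Enter.

\begin{lemma}
\label{lem:roster}
A roster of width $\lceil\lg N\rceil$ and $N$ further registers implement Store\&Collect.
A first \Store\ costs one \Enter\ and one write, a later \Store\ costs one write, and \Collect\ costs one \List\ and at most $k$ reads.
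\end{lemma}

\begin{proof}
Each name $p$ has a register $V[p]$, initially \texttt{null}.
Process $p$ stores by writing to $V[p]$.
Before its first such write, it enters the roster with the binary representation of $p-1$.
\Collect\ calls \List, reads $V[p]$ for each listed~$p$, and returns the values other than \texttt{null}.
If $p$ is not listed, then $V[p]$ was \texttt{null} when the \Collect\ began, so we may regard it as read at that moment.
\end{proof}

We also use the folklore tree of flags.
The nodes of a \emph{trie of width $a$ and stride $s$} are the binary strings of length~$a$, called leaves, and the shorter binary strings whose length is a multiple of~$s$.
They form a tree under the prefix order.
Each node has a register, initially \texttt{null}, so there are fewer than $2^{a+1}$ registers.
A process \emph{marks} a leaf by writing its name to all the nodes on the path to that leaf, in $\lceil a/s\rceil+1$ steps.
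A \emph{scan} reads the root, and then all the children of every non-null node it finds.

A scan finds every leaf whose marking ended before the scan began.
If processes have begun marking $u$ distinct leaves, then it finds only leaves among these, and the number of its steps is at most
\begin{equation}
\label{eq:scan}
1+u\lceil a/s\rceil 2^s\ .
\end{equation}
When different processes mark different leaves, a trie is a roster.

\paragraph{Graphs.}

We represent a bipartite graph of input-degree $48$ by functions $h_1,\ldots,h_{48}$ that give the neighbors of an input.
An element $x$ of a set $X$ is \emph{isolated in $X$} if there is an $i$ such that $h_i(x)\ne h_i(y)$ for all $y\in X\setminus\{x\}$.

\begin{lemma}
\label{lem:graph}
For $L\ge50$, there are functions $h_1,\ldots,h_{48}:\{0,1\}^L\to[2^{\lceil 2L/3\rceil}]$ such that at least half of the elements of each set $X\subseteq\{0,1\}^L$ with $|X|\le2^{L/2}$ are isolated in~$X$.
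\end{lemma}

\begin{proof}
Choose all the values independently and uniformly at random.
Fix an ordered set $X$ of size~$z$, where $1\le z\le 2^{L/2}$.
Call a pair $(x,i)$ a repetition if $h_i(x)=h_i(y)$ for an earlier $y\in X$.
Given the values revealed before it, a pair is a repetition with probability at most $2^{-L/6}$.
So at least $12z$ of the $48z$ pairs are repetitions with probability at most $2^{48z}2^{-2Lz}$.
There are at most $2^{Lz}$ sets of size~$z$, and $\sum_{z\ge1}2^{(48-L)z}<1$.
Hence, for some choice of functions, each such $X$ has fewer than $12z$ repetitions.

A value of $h_i$ shared by $j\ge2$ elements accounts for $j-1\ge j/2$ repetitions.
Thus fewer than $24z$ pairs have shared values.
An element that is not isolated contributes $48$ such pairs.
\end{proof}

\section{Storing in Sublogarithmic Time}

A trie of width $L$ and stride $s\approx\sqrt L$ can be marked in $\cO(\sqrt L)$ steps, but a scan pays about $s2^s$ steps for each leaf.
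This is affordable if only a $4^{-s}$ fraction of the processes use the trie.
We arrange for the remaining processes to shorten their keys in another way, also in $\cO(s)$ steps.

For a width $L$, put
\[
s=\lceil\sqrt L\,\rceil\ ,\qquad a=\lfloor L/4\rfloor\ ,\qquad L'=L-a\ .
\]
Fix a constant $L_0\ge50$ such that $96s\,2^{\lceil2L/3\rceil}\le2^{L'}$ and $2s\le L/4$ for all $L>L_0$.

\paragraph{Shortening most keys.}

Let $L>L_0$.
Procedure \textsc{Filter} has a splitter for every triple $(j,i,y)$ in $[2s]\times[48]\times[2^{\lceil2L/3\rceil}]$.
By the choice of~$L_0$, these splitters can be given distinct labels in $\{0,1\}^{L'}$.
A process with key $x$ goes through phases $j=1,\ldots,2s$.
In phase~$j$, it accesses the splitters $(j,i,h_i(x))$ for $i=1,\ldots,48$, with the functions from Lemma~\ref{lem:graph}.
As soon as it stops at a splitter, it returns the label of that splitter.
If it never stops, it is \emph{rejected}.

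The procedure takes $\cO(s)$ steps, and no label is returned to two processes.
The \emph{prefix} of a key is the string of its first $a$ bits.

\begin{lemma}
\label{lem:filter}
If $k$ processes with distinct keys invoke \textsc{Filter}, then the keys of the rejected processes have at most $k4^{-s}$ distinct prefixes.
\end{lemma}

\begin{proof}
If $k>2^{L/2}$, then the number of all possible prefixes is $2^a\le k2^{-L/4}\le k4^{-s}$.
Otherwise, let $X_j$ consist of the keys of the processes that reach phase~$j$, and let $X_{2s+1}$ consist of the rejected keys.
A process whose key is isolated in $X_j$ has a splitter in phase~$j$ that nobody else accesses, so its key is not in $X_{j+1}$.
Lemma~\ref{lem:graph} gives $|X_{j+1}|\le|X_j|/2$, and hence $|X_{2s+1}|\le k4^{-s}$.
\end{proof}

\paragraph{A recursive roster.}

For $L\le L_0$, let \textsc{Roster}$(L)$ be a trie of width $L$ and stride~$1$.
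For $L>L_0$, it consists of an instance of \textsc{Filter}, a trie of width $a$ and stride~$s$, and $1+2^a$ copies of \textsc{Roster}$(L')$, all on disjoint registers.
One copy is denoted $W$, and the others $Z_v$, for $v\in\{0,1\}^a$.
Figure~\ref{fig:roster} gives the operations.

\begin{figure}[t]
\hrule\medskip
\textsf{algorithm} \textsc{Roster}$(L)$
\medskip\hrule\medskip
$\Enter(x)$:
\begin{enumerate}[nosep]
\item run \textsc{Filter} with key $x$
\item \texttt{if} it returns a label $y$ \texttt{then} $W.\Enter(y)$ \texttt{else}
\begin{enumerate}[nosep]
\item split $x$ into its prefix $v$ and the remaining $L'$ bits $y$
\item $Z_v.\Enter(y)$
\item mark the leaf $v$ in the trie
\end{enumerate}
\end{enumerate}
\medskip
\List:
\begin{enumerate}[nosep]
\item scan the trie
\item \texttt{return} the union of $W.\List$ and of $Z_v.\List$ for all leaves $v$ found
\end{enumerate}
\medskip\hrule
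\caption{\label{fig:roster}The operations of a roster of width $L>L_0$.}
\end{figure}

\begin{lemma}
\label{lem:recursive}
\textsc{Roster}$(L)$ is a roster with $\cO(2^L)$ registers.
\Enter\ takes $\cO(\sqrt L)$ steps and \List\ takes $\cO(k+\log (L+1))$ steps.
\end{lemma}

\begin{proof}
The keys used in $W$ are distinct because labels are.
The keys used in $Z_v$ are distinct because they complete the same prefix to distinct keys.
A process that has finished entering has either finished entering~$W$, or finished both entering some $Z_v$ and marking~$v$.
Correctness follows by induction on~$L$.

\Enter\ takes $\cO(\sqrt L)$ steps and makes one recursive call, of width $L'\le\frac45L$.
The total is $\cO(\sqrt L)$.

Let $D(L)=1$ for $L\le L_0$, and $D(L)=1+D(L')$ otherwise.
Then $D(L)\le L$ and $D(L)=\cO(\log(L+1))$.
We bound the cost of \List\ by $D(L)+\beta(L)k$.
For $L\le L_0$, we may take $\beta(L)=2L_0$, by~\eqref{eq:scan}.
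For $L>L_0$, let $u$ be the number of prefixes of rejected keys.
At most $1+u$ smaller rosters are listed, and their contentions sum to at most~$k$.
Since $\lceil a/s\rceil\le s$, the cost is at most
\[
1+us2^s+(1+u)D(L')+\beta(L')k\ .
\]
By Lemma~\ref{lem:filter}, we may take $\beta(L)=\beta(L')+(s2^s+s^2)4^{-s}$.
These increments have a finite sum over all $L>L_0$, so $\beta$ is bounded.

Let $\gamma(L)2^L$ be the number of registers.
\textsc{Filter} and the trie use at most $2^{L'+1}+2^{a+1}\le4\cdot2^{L'}$ of them.
Therefore $\gamma(L)\le(1+2^{-a})\gamma(L')+4\cdot2^{-a}$, which is the same as
\[
\gamma(L)+4\le(1+2^{-a})\,(\gamma(L')+4)\ .
\]
The product $\prod_{L}(1+2^{-\lfloor L/4\rfloor})$ converges, so $\gamma$ is bounded.
\end{proof}

\paragraph{A solution for Store\&Collect.}

It remains to remove the additive logarithm from the cost of \List.
Let $L=\lceil\lg N\rceil$.
In front of \textsc{Roster}$(L)$ we place a complete binary tree with $s$ levels, used as in~\cite{AFG}.
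Each node has a flag, a splitter, and a register for a name.

An entering process starts at the root.
At each node, it raises the flag and accesses the splitter.
If it stops, it writes its name at the node and returns.
Otherwise it moves to the left or right child.
A process that leaves the last level raises an overflow flag and enters \textsc{Roster}$(L)$ with its key.
To list, a process traverses the flagged nodes from the root and reads the names in them.
It then reads the overflow flag, and lists \textsc{Roster}$(L)$ only if that flag is raised.
This is again a roster.
Algorithm \textsc{Fast-Store} results from applying Lemma~\ref{lem:roster} to it.

\begin{theorem}
\label{thm:upper}
For known $N$ and unknown $k$, algorithm \textsc{Fast-Store} implements Store\&Collect with $\cO(N)$ registers.
A first \Store\ takes $\cO(\min\{k,\sqrt{\log N}\})$ steps, each later \Store\ takes one step, and \Collect\ takes $\cO(k+1)$ steps.
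\end{theorem}

\begin{proof}
Extend a given execution until all pending calls of \Enter\ end, which does not change~$k$.
If $j\ge1$ processes visit a node of the tree, then at most $j-1$ leave it in either direction.
By induction on height, they visit at most $2j-1$ nodes of its subtree.
So the traversal takes $\cO(k+1)$ steps.
It also follows that a process visits at most $k$ nodes, and that a process can leave the last level only if $k>s$.
In that case, Lemma~\ref{lem:recursive} bounds both operations of \textsc{Roster}$(L)$ by $\cO(k)$.
Entering always takes $\cO(s)$ steps, and the tree has $\cO(2^s)=\cO(N)$ registers.
Lemmas~\ref{lem:roster} and~\ref{lem:recursive} complete the proof.
\end{proof}

\section{Lower Bounds on Storing}

We first let the algorithm have any number of registers and restrict its overhead.
Afterwards, we restrict the number of registers and allow any overhead.

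\paragraph{A lower bound for unrestricted memory.}

The idea is as follows.
Draw an execution of a \Store\ from some distribution, and call the probability that it uses a register the popularity of that register.
Suppose that each written register has popularity either above $\eta$ or below~$\eta/G$, for a large~$G$.
The popular registers can be covered by not many more than $1/\eta$ processes.
With this contention, a collector cannot inspect enough unpopular registers to notice one more \Store.
Such a gap in popularity seems bound to exist, since a \Store\ makes only $t$ writes.

The difficulty is that a process may read from other processes.
These have to be hidden as well, and together they may make exponentially many writes.
We will keep all these writes within $t$ ranges of popularity, by letting a process read only from processes that have used the same ranges.
This rule is circular: it refers to popularity, and popularity depends on what the processes read.
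So we build executions from an arbitrary forecast of popularity, continuously in the forecast, and then take a forecast that comes true.

\begin{theorem}
\label{thm:lower}
Let $t\ge1$ be an integer and let $B\ge1$.
Consider a deterministic Store\&Collect algorithm for $n$ processes, with any number of read-write registers of any size.
If it has overhead~$B$, and a first \Store\ takes at most $t$ steps whenever the contention is at most~$2^t$, then
\[
\lg n\le(6t+3)\bigl(5+\lg B+t\lg(16t+32)\bigr)\ .
\]
\end{theorem}

We prepare the proof with several lemmas.
Define
\[
q=2t+4\ ,\qquad F=2^{t+1}\ ,\qquad \varepsilon=\tfrac12(2q)^{-t}\ ,\qquad G=\frac{4BF^2}{\varepsilon}=32B(16t+32)^t\ ,
\]
and suppose, for a contradiction, that $n>G^{6t+3}$.
We will use the thresholds
\[
\theta_j=G^{2j-6t-2}\quad(0\le j\le t)\ ,\qquad \delta_j=G\theta_{j-1}=\theta_j/G\quad(1\le j\le t)\ .
\]
Fix $n$ processes and set one aside as the \emph{collector}.
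Each of the other $n-1$ may perform a single \Store\ of a fixed value.
After this operation ends, we let the process keep reading an extra register that is never written.
These dummy reads affect nothing, and they ensure that a storing process always has a next step.

\paragraph{Runs and scenarios.}

A \emph{run} is a set of storing processes together with an execution by them, divided into rounds $1,2,\ldots$, which may be empty.
Every read in a run is labeled \emph{fed} or \emph{plain}.
A fed read must be immediately preceded, in its round, by a write to the same register.
A run is a \emph{part} of another run if its processes belong to the other run, and its steps occur there in the same rounds and with the same labels.

A \emph{clash} of two runs is either a process that belongs to both, or a register that has a plain read in some round $i$ of one run and a write in a round at most $i$ of the other.
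Runs without a clash are \emph{compatible}.
Parts of compatible runs are compatible.
The \emph{merge} of runs $A_1,\ldots,A_m$ has all their processes, and its round $i$ is the concatenation of their rounds~$i$, in this order.

\begin{lemma}
\label{lem:merge}
The merge of pairwise compatible runs is a run.
Every process ends it in the same state in which it ends its own run.
\end{lemma}

\begin{proof}
The sets of processes are disjoint, so it suffices to check that each read returns the same value as before.
A fed read still directly follows the same write.
If a plain read belongs to $A_i$, then by compatibility all the preceding writes to its register belong to~$A_i$.
\end{proof}

A \emph{scenario of depth $j$}, for $0\le j\le t$, is a run with steps only in rounds $1,\ldots,j$, built by the rules below.
It has a \emph{leader}, which takes one step in each of these rounds.
For each register $R$ written in a scenario $A$, we also designate a \emph{cover} $A[R]$.
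This is a scenario of smaller depth that is a part of~$A$, and whose leader is about to write to~$R$.

A scenario of depth $0$ is a single process with the empty execution.
A scenario $A$ of depth $j-1$, whose leader is about to access a register~$R$, can be extended in the following ways.
\begin{enumerate}
\item
The scenario $A^+$ has the next step of the leader as its round~$j$.
If this step is a read, it is plain.
If it is a write, then $A^+[R]=A$.
The other covers are those of~$A$.
\item
Suppose that the next step is a read, and that $A'$ is a scenario of depth $j-1$ that is compatible with $A$ and writes to~$R$.
The scenario $A*A'$ begins with the merge of $A$ and $A'[R]$.
In round~$j$, the leader of $A'[R]$ writes to~$R$, and then the leader of $A$ performs its read, which is fed.
The leader of $A$ remains the leader.
The cover of $R$ is $A'[R]$, and the other covers are taken from $A$ or from~$A'[R]$.
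\end{enumerate}
The second rule gives a run by Lemma~\ref{lem:merge}.
We regard scenarios with different constructions as different.
There are finitely many of them.

The \emph{resources} of a scenario are its processes and the registers it accesses.
A scenario of depth $j$ has at most $2^j$ resources, because the first rule adds at most one, and each resource of $A*A'$ is a resource of $A$ or of~$A'$.
In particular, the leader of a scenario of depth $t$ has completed its \Store.
Let $X$ be the finite set of the resources of all scenarios.

\paragraph{Weights from a forecast.}

A \emph{forecast} is a function $\pi:X\to[0,\infty)$ with $\sum_{x\in X}\pi(x)\le F$.
Fix a forecast.
The \emph{level} of a register $R\in X$ is
\[
\ell(R)=\min\bigl\{2t+1,\ \max\{0,\ \log_G(1/\pi(R))\}\bigr\}\ ,
\]
with $\ell(R)=2t+1$ when $\pi(R)=0$.
For $c=0,\ldots,2t+1$, let $\psi_c(R)=\max\{0,1-|\ell(R)-c|\}$.
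These numbers sum to~$1$.
We also need a continuous threshold function
\[
\rho(z)=\min\{1,\max\{0,z-1\}\}\ ,
\]
which equals $0$ for $z\le1$ and $1$ for $z\ge2$.

A \emph{type} is a word of length at most $t$ over the $q$ symbols $0,1,\ldots,2t+1,\fed,\plain$.
For each type $\sigma$ of length~$j$, we define nonnegative weights $\mu_\sigma(A)$ of the scenarios $A$ of depth~$j$.
A \emph{$\sigma$-scenario} is one with $\mu_\sigma(A)>0$.
Let $\|\mu_\sigma\|$ be the total weight, and let $w_\sigma(R)$ be the total weight of the scenarios that write to~$R$.

For the empty type, the scenario consisting of a process $p$ has weight
\[
\frac{1-\rho(\pi(p)/\theta_0)}{n-1}\ .
\]
Next, let $\sigma$ have length $j-1$, and let $A$ be a scenario of depth $j-1$ whose leader is about to access~$R$.
If the access is a write, then for $c=0,\ldots,2t+1$ put
\begin{equation}
\label{eq:write}
\mu_{\sigma c}(A^+)=\mu_\sigma(A)\,\psi_c(R)\ .
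\end{equation}
If it is a read, then for each $A'$ such that $A*A'$ is defined put
\begin{equation}
\label{eq:fed}
\mu_{\sigma\,\fed}(A*A')=\mu_\sigma(A)\,\rho\Bigl(\frac{w_\sigma(R)}{\delta_j}\Bigr)\,\frac{\mu_\sigma(A')}{w_\sigma(R)}\ ,
\end{equation}
understood as $0$ when $w_\sigma(R)\le\delta_j$.
For a read we also put
\begin{equation}
\label{eq:plain}
\mu_{\sigma\,\plain}(A^+)=\mu_\sigma(A)\,\Bigl(1-\rho\Bigl(\frac{w_\sigma(R)}{\delta_j}\Bigr)\Bigr)\prod_{S\text{ written in }A}\bigl(1-\kappa_\sigma(S)\bigr)\ ,
\end{equation}
where
\[
\kappa_\sigma(S)=\rho\Bigl(\frac{\pi(S)}{\theta_j}\Bigr)\Bigl(1-\rho\Bigl(\frac{w_\sigma(S)}{2\delta_j}\Bigr)\Bigr)\ .
\]
All weights not specified by these rules are~$0$.
In words, a read is fed when its register has enough writers of the same type, and is plain otherwise.
In the latter case we discard the scenarios that write to a register which is forecast to be popular but has few writers.

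\begin{lemma}
\label{lem:invariant}
The following holds for every forecast and every type $\sigma$ of length~$j$.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item If a $\sigma$-scenario writes to $R$, then $|\ell(R)-c|<1$ for some number $c$ occurring in~$\sigma$.
\item Every clash $x$ of two $\sigma$-scenarios, equal or distinct, satisfies $\pi(x)<2\theta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on~$j$.
At depth $0$ nothing is written, and a process $p$ of positive weight has $\pi(p)<2\theta_0$.
Now consider the extensions of a type $\sigma$ of length $j-1$.

Rule~\eqref{eq:write} gives positive weight only if $|\ell(R)-c|<1$.
Under the other two rules, a scenario of positive weight writes only to registers already written in $\sigma$-scenarios.
This proves~(a).

For (b), suppose first that the new symbol is a number or $\fed$.
Neither scenario has a plain read in round~$j$, so a clash involves only their processes or their earlier rounds.
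These come from the $\sigma$-scenarios used to build them.
Hence the clash is also a clash of two $\sigma$-scenarios, and $\pi(x)<2\theta_{j-1}<2\theta_j$.

Suppose that the new symbol is $\plain$, and that the scenarios are $A_1^+$ and~$A_2^+$.
Up to symmetry, a clash that is not a clash of $A_1$ and $A_2$ is a register $R$ that is read in round $j$ of $A_1^+$ and written in~$A_2$.
The weight of $A_1^+$ is positive, so $w_\sigma(R)<2\delta_j$, and thus $\kappa_\sigma(R)=\rho(\pi(R)/\theta_j)$.
The weight of $A_2^+$ is positive, so $\kappa_\sigma(R)<1$.
Hence $\pi(R)<2\theta_j$.
\end{proof}

\paragraph{A forecast that comes true.}

The next lemma links the forecast to the weights built from it.

\begin{lemma}
\label{lem:fixed}
There is a forecast $\pi$ such that, for each type $\sigma$ and each $x\in X$, the $\sigma$-scenarios that have $x$ as a resource weigh at most $\pi(x)$ in total.
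\end{lemma}

\begin{proof}
Given a forecast $\pi$, construct the weights and let
\[
\Phi(\pi)(x)=\sum_{\sigma}\ \sum_{A:\ x\text{ is a resource of }A}\mu_\sigma(A)\ ,
\]
where $\sigma$ ranges over the types of all lengths $0,\ldots,t$.
Rules~\eqref{eq:write}--\eqref{eq:plain} give the extensions of $A$ a combined weight of at most $\mu_\sigma(A)$.
So the numbers $\|\mu_\sigma\|$ sum to at most $1$ over the types of any one length.
It follows that $\sum_x\Phi(\pi)(x)\le\sum_{j=0}^t2^j<F$, and $\Phi(\pi)$ is a forecast.

The set of scenarios and their compatibility do not depend on~$\pi$.
By induction on depth, every weight is a continuous function of~$\pi$.
The division in~\eqref{eq:fed} causes no difficulty, because that expression vanishes for $w_\sigma(R)\le\delta_j$.
The forecasts form a nonempty compact convex subset of $\mathbb{R}^X$.
By Brouwer's theorem, a continuous map of such a set to itself has a fixed point.
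Any $\pi$ with $\Phi(\pi)=\pi$ has the required property.
\end{proof}

From now on, $\pi$ is this forecast.
In particular, $w_\sigma(R)\le\pi(R)$ for all $\sigma$ and~$R$.

\begin{lemma}
\label{lem:compatible}
Let $A$ be a $\sigma$-scenario of depth~$j$.
The $\sigma$-scenarios that are not compatible with $A$ weigh at most $F\theta_j$ in total.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:invariant}(b), each of them shares with $A$ a resource $x$ such that $\pi(x)<2\theta_j$.
The scenario $A$ has at most $2^t$ resources.
Apply Lemma~\ref{lem:fixed} to each such~$x$.
\end{proof}

\begin{lemma}
\label{lem:mass}
Some type $\sigma$ of length $t$ has $\|\mu_\sigma\|\ge\varepsilon$.
\end{lemma}

\begin{proof}
For each $j\le t$, we find a type of length $j$ with total weight at least $\frac12(2q)^{-j}$.
At most $F/\theta_0=FG^{6t+2}\le(n-1)/2$ processes have $\pi(p)>\theta_0$.
So the empty type has weight at least~$\frac12$.

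Let $\sigma$ be the type found for length $j-1$.
We estimate how much of its weight is not passed to its extensions.
Rule~\eqref{eq:write} loses nothing.
Rule~\eqref{eq:fed} omits the scenarios $A'$ that are not compatible with~$A$.
It applies only when $w_\sigma(R)>\delta_j$, so by Lemma~\ref{lem:compatible} it loses at most the fraction $F\theta_{j-1}/\delta_j=F/G$ of each $\mu_\sigma(A)$.
The products in rule~\eqref{eq:plain} lose at most
\[
\sum_A\mu_\sigma(A)\sum_{S\text{ written in }A}\kappa_\sigma(S)
=\sum_S\kappa_\sigma(S)\,w_\sigma(S)
\le\frac{F}{\theta_j}\cdot4\delta_j=\frac{4F}{G}\ ,
\]
because $\kappa_\sigma(S)>0$ requires both $\pi(S)>\theta_j$ and $w_\sigma(S)<4\delta_j$.
The total loss is at most $5F/G\le\varepsilon\le\frac12\|\mu_\sigma\|$.
So one of the $q$ extensions of $\sigma$ has weight at least $\|\mu_\sigma\|/(2q)$.
\end{proof}

\paragraph{Hiding a completed store.}

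We can now construct two executions that the collector cannot tell apart.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\sigma$ from Lemma~\ref{lem:mass}.
Among the $t+1$ pairs $\{0,1\},\{2,3\},\ldots,\{2t,2t+1\}$, there is a pair $\{c,c+1\}$ with neither element in~$\sigma$.
Put $\eta=G^{-c}$, so that $G^{-2t}\le\eta\le1$.
By Lemma~\ref{lem:invariant}(a), no $\sigma$-scenario writes to a register with $\eta/G\le\pi(R)\le\eta$.
Let
\[
H=\{R: w_\sigma(R)\ge\eta/G\}\ .
\]
Each $R\in H$ is written in a $\sigma$-scenario and has $\pi(R)\ge\eta/G$.
It therefore has $\pi(R)>\eta$, which gives $|H|\le F/\eta$.

Consider any family of at most $|H|$ $\sigma$-scenarios.
By Lemma~\ref{lem:compatible} and $\theta_t\le\eta^2/G^2$, the $\sigma$-scenarios that clash with a member of the family have total weight at most
\begin{equation}
\label{eq:family}
|H|\,F\theta_t\le\frac{F^2\eta}{G^2}<\frac{\eta}{G}\ .
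\end{equation}
So we can select, one register at a time, pairwise compatible $\sigma$-scenarios $A_R$, for $R\in H$, such that $A_R$ writes to~$R$.

The execution $E_0$ has three stages.
The first is the merge of the covers $A_R[R]$, for $R\in H$.
In the second, the leaders of these covers perform their pending writes, one to each register in~$H$.
In the third, the collector performs a \Collect\ alone.
The contention of $E_0$ is at most $2^t|H|\le F^2/(2\eta)$.
Hence the set $Q$ of registers accessed by the collector satisfies $|Q|\le BF^2/\eta$.

By the definition of~$H$, the $\sigma$-scenarios that write to a register in $Q\setminus H$ weigh at most $|Q|\eta/G\le BF^2/G=\varepsilon/4$.
By~\eqref{eq:family}, those that clash with some $A_R$ weigh less than $1/G\le\varepsilon/4$.
Since $\|\mu_\sigma\|\ge\varepsilon$, some $\sigma$-scenario $A$ is in neither group.

The execution $E_1$ is defined like $E_0$, except that $A$ is included in the merge.
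By Lemma~\ref{lem:merge}, the processes of the covers take the same steps in both executions, in the same relative order.
After the second stage, each register in $H$ has the same value in both, having just been overwritten.
So does each register in $Q\setminus H$, because $A$ does not write to it.
The collector therefore takes the same steps and returns the same view in $E_0$ and~$E_1$.
But the leader of $A$ has completed its \Store\ in~$E_1$, and has not invoked \Store\ in~$E_0$.
This contradiction shows that $n\le G^{6t+3}$.
\end{proof}

Theorem~\ref{thm:lower} restricts \Store\ only under contention at most~$2^t$.
So, for constant overhead and every $2\le k\le n$, an execution of contention at most $k$ forces $\Omega(\min\{\log k,\sqrt{\log n/\log\log n}\})$ steps.
For the worst case over all contentions, we obtain the following trade-off.

\begin{corollary}
\label{cor:tradeoff}
There is a constant $B_0$ with the following property.
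Let $N$ be polynomial in~$n$, and let $B_0\le B\le n$.
The least worst-case cost of a first \Store, among deterministic algorithms with overhead $B$ and any number of registers, is
\[
\Omega\Bigl(\frac{\log n}{\log B+\sqrt{\log n\log\log n}}\Bigr)
\qquad\text{and}\qquad
\cO\Bigl(\frac{\log n}{\log B+\sqrt{\log n}}\Bigr)\ .
\]
In particular, it is $\Theta(\log n/\log B)$ when $B\ge2^{\sqrt{\lg n\lg\lg n}}$.
\end{corollary}

\begin{proof}
If the cost is~$t$, then Theorem~\ref{thm:lower} gives $t\log B=\Omega(\log n)$ or $t^2\log(t+1)=\Omega(\log n)$.
The latter implies $t=\Omega(\sqrt{\log n/\log\log n})$, and the lower bound follows.

For $B<2^{\sqrt{\lg N}}$, use \textsc{Fast-Store}, with $B_0$ at least its overhead.
For larger~$B$, apply Lemma~\ref{lem:roster} to a trie of width $L=\lceil\lg N\rceil$ and stride $s=\lceil\frac13\lg B\rceil$.
A first \Store\ takes $\lceil L/s\rceil+2=\cO(\log n/\log B)$ steps.
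Here $L/s=\cO(\log B)$, so by~\eqref{eq:scan} the overhead is $\cO(B^{1/3}\log B)$.
This is at most $B$ if $B_0$ is large enough.
\end{proof}

\paragraph{A lower bound for few registers.}

Algorithm \textsc{Fast-Store} has a register for every possible name, even when $N$ is much larger than~$n$.
We show that sublogarithmic storing needs nearly that many.

\begin{theorem}
\label{thm:space}
Let $t\ge1$ be an integer with $t2^t<n$.
If a deterministic wait-free Store\&Collect algorithm for $n$ processes with names in $[N]$ uses $r$ registers in total, and a first \Store\ takes at most $t$ steps, then $r\ge(N-1)/t$.
\end{theorem}

\begin{proof}
Reserve one name for a collector.
Imagine that processes with all the other $N-1$ names each perform a \Store, in $t$ synchronous rounds.
In a round, every unfinished process takes one step, and the reads precede the writes.

Call a set of steps \emph{closed} if, with each step, it contains the earlier steps of the same process and, for a read, the write whose value it returns, if any.
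A closed set that involves at most $n$ processes, taken in its original order, is an execution of the algorithm.
The \emph{past} of a step is the least closed set that contains it.
By induction, the past of a step in round $j$ involves at most $2^{j-1}$ processes.
So every state reached by a process also occurs in a genuine execution.
The rounds are therefore well defined, and every \Store\ ends within them.

Call a process \emph{exposed} if it is the last one to write to some register in some round.
At most $rt$ processes are exposed.
Suppose that $rt<N-1$, and let $p$ be a storing process that is not exposed.
For each read of~$p$, select the write whose value it returns, if any.
For each write of~$p$, select the last of all writes to that register.
Let $Y_0$ be the union of the pasts of the selected writes.
It involves at most $t2^{t-1}\le n-2$ processes.
All of them are exposed, so $p$ is not among them.

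Let $Y_1$ consist of $Y_0$ and the steps of~$p$.
Both sets are closed.
They leave the memory in the same state, because every write of $p$ is overwritten in~$Y_1$.
A subsequent \Collect\ returns the same view after both executions, although $p$ completes its \Store\ in one and does not participate in the other.
\end{proof}

\begin{corollary}
\label{cor:space}
Let $n\ge4$.
In any deterministic wait-free Store\&Collect algorithm with fewer than $(N-1)/\lg n$ registers, some first \Store\ takes more than $\lg n-\lg\lg n$ steps.
\end{corollary}

\begin{proof}
The integer $t=\lfloor\lg n-\lg\lg n\rfloor$ satisfies $1\le t<\lg n$ and $t2^t<n$.
By Theorem~\ref{thm:space}, some first \Store\ takes at least $t+1$ steps.
\end{proof}

Two questions remain open.
The first is whether constant overhead requires $\Omega(\sqrt{\log n})$ steps.
Our proof loses a factor of $\sqrt{\log\log n}$ because it selects one of $t^{\Theta(t)}$ types, while a scenario has at most $2^t$ processes.
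The second is whether storing becomes substantially cheaper when \Collect\ may take a number of steps polynomial in~$k$.

\end{document}
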